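# THE PRICE OF RELATIVE STEP-SIZES: SHARP RATES FOR ADAFACTOR IN NON-CONVEX SMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adafactor multiplies its learning rate by the root-mean-square of the current weights. We determine what this relative step-size costs on smooth non-convex problems with bounded stochastic gradients, when the weights are not assumed to stay bounded. Under the usual schedule $\rho_0/\sqrt{k}$, the smallest squared gradient norm after $T$ steps has worst-case order $\rho_0^2+1/(1+\rho_0\sqrt T)$. The method can therefore fail to converge for every $\rho_0$, with or without update clipping. We then optimize over all schedules. The best stochastic rate is $\Theta(T^{-2/5})$ when $T$ is known and $\Theta(T^{-1/4})$ when it is not, compared with $\tilde{\mathcal O}(T^{-1/2})$ for absolute step-sizes. The full-batch rates are $\Theta(T^{-2/3})$ and $\Theta(T^{-1/2})$, compared with $\mathcal O(1/T)$. Upper and lower bounds match without logarithmic factors in $T$. The lower bounds hold on every sample path and for every matrix size from $11\times11$ upward.

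## 1 INTRODUCTION

Adafactor (Shazeer & Stern, 2018) is a memory-efficient method for the problem

$$\min_{\boldsymbol X\in\mathbb R^{n\times m}} f(\boldsymbol X), \tag{1}$$

where $f$ is smooth, possibly non-convex, and accessed through stochastic gradients. It is best known for factorizing Adam's second moment and for clipping its updates. It also has a third ingredient, the *relative step-size*

$$\eta_k=\rho_k\max\{\epsilon_2,\mathrm{RMS}(\boldsymbol X_k)\}.$$

The user chooses $\rho_k$, and the weights supply the scale.

Anonymous (2024) analyzes all three ingredients together and obtains stochastic rates up to $\tilde{\mathcal O}(1/\sqrt T)$ for $\rho_k=\rho_0/\sqrt k$. The hidden constants contain $\Theta_{\max}=\max_{k\le T}\|\boldsymbol X_k\|_\infty$. That work regards this dependence as inessential, since it disappears if the scale factor is deleted from the algorithm.

If the factor is kept, $\Theta_{\max}$ is produced by a feedback loop: larger weights give larger steps, which can give larger weights. Suppose, for example, that $\mathrm{RMS}(\boldsymbol X_1)\ge\epsilon_2$ and that each update direction has unit RMS and is orthogonal to $\boldsymbol X_k$. Then $\|\boldsymbol X_{k+1}\|_F^2=(1+\rho_k^2)\|\boldsymbol X_k\|_F^2$. For $\rho_k=1/\sqrt k$ the norm grows exactly like $\sqrt k$, and $\eta_k$ does not decay at all. Merrill et al. (2021) measured growth of this order in T5, a model trained with Adafactor. This suggests the following question.

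> *Can a schedule $\rho_k$ fixed in advance compensate for the growth of the weights? If it cannot, what is the best rate that relative step-sizes allow?*

We show that no schedule recovers the usual rate, and we find the best ones. The table gives the worst-case order of $\min_{k\le T}\|\nabla f(\boldsymbol X_k)\|_F^2$. The last two columns are new.

| | Absolute step-size | Relative, $T$ known | Relative, $T$ unknown |
|---|---|---|---|
| Full-batch | $\mathcal O(T^{-1})$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-1/2})$ |
| Stochastic | $\tilde{\mathcal O}(T^{-1/2})$ | $\Theta(T^{-2/5})$ | $\Theta(T^{-1/4})$ |

Our contributions are the following.

- We find the exact worst-case order of stochastic Adafactor under $\rho_k=\rho_0/\sqrt k$. It has an error floor of order $\rho_0^2$.
- We prove the four sharp rates in the table. The upper bounds contain no $\Theta_{\max}$. The lower bounds cover arbitrary schedules, including warm-up and restarts.
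- We locate the boundary between convergence and failure. It lies at $\rho_k\asymp k^{-3/4}$ in the stochastic case and at $\rho_k\asymp k^{-1/2}$ in the full-batch case.
- We show that a schedule that knows neither the horizon nor the initial gap cannot guarantee any polynomial rate, even without noise.

Sections 2–4 cover related work, the setting and the algorithm. Sections 5–7 state the results, and Section 8 explains the ideas. Complete proofs are in the appendix.

## 2 RELATED WORK

**Convergence of Adafactor.** The closest work is Anonymous (2024), whose algorithm and assumptions we adopt. Hong & Lin (2025) prove deterministic and stochastic rates for Adafactor that are optimal up to logarithms, allowing sub-Gaussian noise. Our results do not contradict bounds that display $\Theta_{\max}$ or omit the scale factor. They show that, for fixed $\epsilon_1$ and $\epsilon_2$, such rates cannot hold uniformly for the algorithm that keeps this factor.

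**Step-sizes proportional to the weights.** LARS (You et al., 2017) and LAMB (You et al., 2020) scale each update by a function of the weight norm. The analysis of You et al. (2020) assumes that this function is bounded above and away from zero. Adafactor imposes only the lower bound, and we quantify the cost of the missing upper bound.

**Lower bounds.** The rate $T^{-1/2}$ is optimal for stochastic first-order methods under bounded variance (Arjevani et al., 2023). Drori & Shamir (2020) prove it for SGD in dimension $T$. They keep the gradient constant along the trajectory and use orthogonal noise to raise the objective, and we borrow this idea. We need a version in fixed dimension that runs forever, because the RMS is normalized by the dimension. Varner & Patel (2024) give one-dimensional objectives, fitted to the trajectory, on which several deterministic adaptive methods diverge. Our treatment of large steps is of the same kind.

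**Other ideas used.** Our slow trajectory in a bounded set is modeled on Whitney's (1935) function that is non-constant on an arc of critical points. It uses a snowflake embedding in the sense of Assouad (1983). Our conversion of noise into directed motion is a discrete relative of transport by state-dependent diffusion (Büttiker, 1987) and of the stochastic heat engine of Schmiedl & Seifert (2008).

## 3 PROBLEM SETUP

**Notations.** We write $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$ and $\mathrm{RMS}(\boldsymbol X)=\|\boldsymbol X\|_F/\sqrt{mn}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. The product $\odot$, quotients and square roots of matrices are entrywise.

**Assumptions.** Fix $L,\Delta,G>0$ and any initial point $\boldsymbol X_1$. An *instance* is a function $f$ and an oracle $g(\boldsymbol X,\boldsymbol Z)$, queried with independent samples, such that:

- **(A1)** $\nabla f$ is $L$-Lipschitz in the Frobenius norm;
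- **(A2)** $f(\boldsymbol X_1)-\inf f\le\Delta$;
- **(A3)** $\mathbb E[g(\boldsymbol X,\boldsymbol Z)]=\nabla f(\boldsymbol X)$ for all $\boldsymbol X$;
- **(A4)** $\|g(\boldsymbol X,\boldsymbol Z)\|_F\le G$ almost surely, for all $\boldsymbol X$.

An instance is *full-batch* if $g=\nabla f$. We assume $n,m\ge11$, which only the lower bounds need.

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants $\rho_*\le1$ and $A$ below, depend only on $n,m,\boldsymbol X_1,L,\Delta,G,\epsilon_1,\epsilon_2$. In the stochastic upper bounds they may also depend on the clipping thresholds. They never depend on the schedule, the horizon or the failure probability $\delta\in(0,1)$. We put $\ell=\log(e/\delta)$.

## 4 A REVIEW OF ADAFACTOR

---

**Algorithm 1** Adafactor

**Input:** $\boldsymbol X_1$, $\boldsymbol R_0=\boldsymbol 0_n$, $\boldsymbol C_0=\boldsymbol 0_m^\top$, constants $\epsilon_1,\epsilon_2>0$, deterministic sequences $\rho_k,\beta_{2,k},d_k$.

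**for** $k=1,2,\dots$ **do**

1. $\boldsymbol G_k=g(\boldsymbol X_k,\boldsymbol Z_k)$
2. $\boldsymbol R_k=\beta_{2,k}\boldsymbol R_{k-1}+(1-\beta_{2,k})(\boldsymbol G_k\odot\boldsymbol G_k+\epsilon_1\boldsymbol 1_n\boldsymbol 1_m^\top)\boldsymbol 1_m$
3. $\boldsymbol C_k=\beta_{2,k}\boldsymbol C_{k-1}+(1-\beta_{2,k})\boldsymbol 1_n^\top(\boldsymbol G_k\odot\boldsymbol G_k+\epsilon_1\boldsymbol 1_n\boldsymbol 1_m^\top)$
4. $\boldsymbol W_k=\boldsymbol R_k\boldsymbol C_k/(\boldsymbol 1_n^\top\boldsymbol R_k)$ and $\boldsymbol U_k=\boldsymbol G_k/\sqrt{\boldsymbol W_k}$
5. $\eta_k=\rho_k\max\{\epsilon_2,\mathrm{RMS}(\boldsymbol X_k)\}$
6. $\boldsymbol X_{k+1}=\boldsymbol X_k-\eta_k\boldsymbol U_k/\max\{1,\mathrm{RMS}(\boldsymbol U_k)/d_k\}$

---

**Hyper-parameters.** We always assume

$$\rho_k\in(0,1],\qquad \beta_{2,1}\le 1/2,\qquad \beta_{2,k}\in[0,1),\qquad d_k\in[1,\infty]. \tag{2}$$

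The value $d_k=\infty$ means no clipping. Condition (2) covers the defaults $\beta_{2,k}=1-k^{-0.8}$ and $d_k=1$. For the stochastic upper bounds only, we also assume

$$1-\beta_{2,k}\le k^{-1/2}\ \text{ for all } k,\qquad d_k\to\infty. \tag{3}$$

This covers the decay rates and thresholds of Theorems 6.1 and 7.1 of Anonymous (2024).

**Schedules and error.** We call $(\rho_k)$ the *schedule* and write

$$t_k=\sum_{j<k}\rho_j,\qquad M_T=\min_{k\in[T]}\|\nabla f(\boldsymbol X_k)\|_F^2. \tag{4}$$

## 5 SHARP RATES FOR FULL-BATCH ADAFACTOR

**Theorem 5.1.** *Run Algorithm 1 under (2) on full-batch instances.*

*(a) If $\rho_k\equiv\rho$, then $M_T\le C\big(\rho^2+1/(\rho T)\big)$. The choice $\rho=T^{-1/3}$ gives $M_T\le CT^{-2/3}$.*

*(b) For every schedule and every $T$, some instance has $M_T\ge c\max\{T^{-2/3},\,1/(1+t_T)\}$.*

*(c) If $\rho_k\le\rho_*k^{-1/2}$ for all $k$, then $M_T\le C/(1+t_T)$ for all $T$.*

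*(d) If $t_k\ge Ak^{1/2}$ for all $k\ge K$, where $K\ge1$, then a single instance has $M_T\ge c/K$ for all $T$.*

Parts (a) and (b) identify $T^{-2/3}$ as the best rate for a known horizon. Parts (c) and (d) show that $k^{-1/2}$ is the critical decay without noise.

## 6 SHARP RATES FOR STOCHASTIC ADAFACTOR

We begin with the standard schedule.

**Theorem 6.1.** *Let $\rho_k=\rho_0/\sqrt k$ and assume (2). If (3) holds, then for every instance, with probability at least $1-\delta$,*

$$M_T\le C\left(\ell^2\rho_0^2+\frac1{1+\rho_0\sqrt T}\right)\qquad\text{for all }T.$$

*Both terms are necessary, whether or not (3) holds. There is an instance on which every sample path satisfies*

$$\|\nabla f(\boldsymbol X_k)\|_F^2\ge c\rho_0^2\ \text{ for all }k,\qquad f(\boldsymbol X_k)\to+\infty.$$

*For each $T$ there is also an instance with $M_T\ge c/(1+\rho_0\sqrt T)$.*

The next theorem shows how much a different schedule can help.

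**Theorem 6.2.** *Run Algorithm 1 under (2). Parts (a) and (c) also assume (3) and hold with probability at least $1-\delta$. Parts (b) and (d) hold on every sample path.*

*(a) If $\rho_k\equiv\rho$, then $M_T\le C\big((\ell\rho)^{2/3}+1/(\rho T)\big)$. The choice $\rho=\ell^{-2/5}T^{-3/5}$ gives $M_T\le C(\ell/T)^{2/5}$.*

*(b) For every schedule and every $T$, some instance has $M_T\ge c\max\{T^{-2/5},\,1/(1+t_T)\}$.*

*(c) If $\rho_k\le\rho_*\ell^{-1/2}k^{-3/4}$ for all $k$, then $M_T\le C/(1+t_T)$ for all $T$.*

*(d) If $t_k\ge Ak^{1/4}$ for all $k\ge K$, where $K\ge1$, then a single instance has $M_T\ge c/\sqrt K$ for all $T$.*

### 6.1 DISCUSSION OF THE HYPER-PARAMETERS

**The decay exponent.** Consider $\rho_k=\rho_0k^{-a}$. For $0\le a<3/4$, the method fails on some instance however small $\rho_0$ is. For $3/4\le a<1$ and small fixed $\rho_0$, its worst-case rate is $\Theta(T^{a-1})$. The best exponent lies at the boundary of failure.

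**Warm-up, clipping and $\beta_{2,k}$.** Changing finitely many $\rho_k$ does not affect whether $t_k/k^{1/4}\to\infty$. Hence the default schedule $\min\{10^{-2},k^{-1/2}\}$ fails with or without warm-up. Since part (d) needs only (2), no choice of thresholds or decay rates in that range prevents this.

**The scale of the parameters.** The quantity $\Theta_{\max}$ cannot be absorbed into a constant. On the first instance of Theorem 6.1, $\log\|\boldsymbol X_k\|_F$ eventually grows at least in proportion to $\sqrt k$. Capping the scale factor, as LAMB does, restores the first column of the table (Remark A.1).

## 7 ADAFACTOR WITHOUT A KNOWN HORIZON

The schedules in part (a) of Theorems 5.1 and 6.2 depend on $T$. With absolute step-sizes, removing this dependence costs at most a logarithm. With relative step-sizes it costs a power of $T$.

**Corollary 7.1.** *Let $q=2$ in the full-batch case and $q=4$ in the stochastic case. Under the conditions of part (c) above, and for fixed $\delta$, one schedule achieves $M_T=\mathcal O(T^{-1/q})$ for all $T$. Conversely, for every schedule there are infinitely many $T$ at which some instance has $M_T\ge cT^{-1/q}$.*

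Reaching gradient norm $\varepsilon$ thus takes order $\varepsilon^{-(q+1)}$ steps with a known horizon and $\varepsilon^{-2q}$ steps without one. The usual count is $\varepsilon^{-q}$.

The schedule in Corollary 7.1 uses the problem constants through $\rho_*$. Some such knowledge is necessary.

**Theorem 7.2.** *Assume (2). If $t_k/\log k\to\infty$, then some $L$-smooth, $G$-Lipschitz function that is bounded below makes full-batch Adafactor satisfy $\inf_k\|\nabla f(\boldsymbol X_k)\|_F\ge c$. For every other schedule, the worst full-batch value of $M_T$ is $\Omega(1/\log T)$ along a subsequence.*

In contrast, SGD with absolute step-sizes $\rho_0/\sqrt k$ keeps its order in $T$ for every $\rho_0$, at the cost of a large constant (Yang et al., 2023).

## 8 SUMMARY OF PROOF CHALLENGES AND TECHNIQUES

This section is informal. Let $\varepsilon$ be the target gradient norm.

**Challenge I. The step-size and the weights control each other.** The descent lemma needs small steps, small steps need small weights, and only the descent lemma limits the weights.

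**Solution.** We close this loop by induction. While the gradient exceeds $\varepsilon$, a descending trajectory has length $\mathcal O(1/\varepsilon)$, so $\eta_k\lesssim\rho/\varepsilon$. Noise is harmless when $\eta_k\lesssim\varepsilon^2$, which calls for $\rho\asymp\varepsilon^3$. If the weights happen to stay small, progress then takes $1/(\rho\varepsilon^2)=\varepsilon^{-5}$ steps. For an unknown horizon, a Hardy-type inequality closes the induction at the exponent $3/4$.

**Challenge II. Realizing both scales.** To match this argument, the weights must be able to travel a distance $1/\varepsilon$ inside a bounded set. They must also be able to move outward forever on a function that is bounded below.

**Solution.** For the first task, the iterate pursues a point moving along a fractal curve. Whitney's extension theorem turns this *coil* into a gradient trajectory. For the second task we build an *engine*. Noise tangent to a circle increases its radius by an amount that does not depend on the sign of the noise. We let the circle expand while the confining potential is stiff and contract while it is soft. Each cycle recovers more objective value than the outward motion uses.

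**Challenge III. Arbitrary schedules and the preconditioner.** A schedule may mix large and small steps in any order, and $\boldsymbol W_k$ depends on the noise.

**Solution.** On circulant matrices, all row and column sums of squares agree, so Adafactor's factorized preconditioner is a scalar. The hard instance uses the coil until the index that minimizes $t_k-C\varepsilon^3k$. Before that index the steps are too small in total to finish the coil. After it they are large enough on average to drive the engine.

## 9 CONCLUSIONS

Relative step-sizes change the worst-case exponents of Adafactor. The standard schedule has an error floor, and the best schedules give $T^{-2/5}$ with a known horizon and $T^{-1/4}$ without one. Capping the scale factor removes the loss.

**Limitations.** Our bounds are sharp in $T$, and in $\rho_0$ in Theorem 6.1. We have not optimized their dependence on the dimension, $\epsilon_1$, $\epsilon_2$ or $\delta$. The hard instances are fitted to the hyper-parameters and use state-dependent noise, so they do not show that training a particular network fails. The stochastic upper bounds do not cover a constant clipping threshold. Random schedules are also left open.

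# A PROOF DETAIL FOR THE UPPER BOUNDS

In both appendices, $q=2$ denotes the full-batch case and $q=4$ the stochastic case.

## A.1 PRELIMINARY

Let $\bar{\boldsymbol G}_k=\nabla f(\boldsymbol X_k)$, so that $\|\bar{\boldsymbol G}_k\|_F\le G$. Write the update as

$$\boldsymbol X_{k+1}=\boldsymbol X_k-\eta_k\boldsymbol P_k\odot\boldsymbol G_k,\qquad \boldsymbol P_k=\frac{1}{\max\{1,\mathrm{RMS}(\boldsymbol U_k)/d_k\}\sqrt{\boldsymbol W_k}}.$$

**Lemma A.1.** *If $\|\boldsymbol G_j\|_F\le G$ for $j\le k$, then the entries of $\boldsymbol P_k$ lie between two positive constants $P_{\min}$ and $P_{\max}$. Let all entries of $\boldsymbol P_0$ equal $P_{\min}$. Under (3), $\|\boldsymbol P_k-\boldsymbol P_{k-1}\|_\infty\le C/\sqrt k$.*

*Proof.* By induction, the entries of $\boldsymbol R_k$ and $\boldsymbol C_k$ and the number $\boldsymbol 1_n^\top\boldsymbol R_k$ lie in $I=[\epsilon_1/2,\,G^2+mn\epsilon_1]$. So the entries of $\boldsymbol W_k$ lie in $[c,C]$, and $\mathrm{RMS}(\boldsymbol U_k)\le C$. Since $d_k\ge1$, the first claim follows.

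Under (3), clipping is inactive after a constant number of steps. Each of the quantities above changes by at most $C/\sqrt k$ at step $k$, and $(x,y,z)\mapsto\sqrt{z/(xy)}$ is Lipschitz on $I^3$. Enlarging $C$ covers the initial steps. $\square$

## A.2 TECHNICAL LEMMA

Set $a_k=\|\bar{\boldsymbol G}_k\|_F$ if $q=2$, and $a_k=\|\bar{\boldsymbol G}_k\|_F+k^{-1/2}$ if $q=4$. Define

$$E_k=\eta_ka_k^2,\qquad Y_k=1+\sum_{j<k}\eta_ja_j.$$

Call an index $K\ge0$ *stable* if

$$\max_{k\le K}\eta_k\le\bar\eta:=\frac{P_{\min}}{LP_{\max}^2}\quad(q=2),\qquad\qquad \sum_{k\le K}\eta_k^2\le\frac1\ell\quad(q=4).$$

The index $0$ is stable, and so is every index below a stable one.

**Lemma A.2.** *Surely if $q=2$, and with probability at least $1-\delta$ if $q=4$ and (3) holds, every stable $K$ satisfies*

$$\sum_{k\le K}E_k\le C,\qquad \eta_k\le C\rho_kY_k\ \text{ for }k\le K+1. \tag{5}$$

*Proof.* Since $\eta_k\le\rho_k(\epsilon_2+\|\boldsymbol X_k\|_F)$, the second claim follows from $\|\boldsymbol X_k\|_F\le CY_k$.

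For $q=2$, this bound is the triangle inequality. Smoothness gives $f(\boldsymbol X_{k+1})\le f(\boldsymbol X_k)-P_{\min}E_k/2$ for $k\le K$, and summing proves the first claim.

For $q=4$, we compare with the previous preconditioner, as in Zaheer et al. (2018):

$$\boldsymbol P_k\odot\boldsymbol G_k=\boldsymbol P_{k-1}\odot\bar{\boldsymbol G}_k+\boldsymbol N_k+\boldsymbol B_k,\qquad \boldsymbol N_k=\boldsymbol P_{k-1}\odot(\boldsymbol G_k-\bar{\boldsymbol G}_k).$$

Here $\|\boldsymbol B_k\|_F\le C/\sqrt k$ by Lemma A.1. Let $I_k$ be the indicator that $k$ is stable. It is determined by $\boldsymbol Z_1,\dots,\boldsymbol Z_{k-1}$, and $\sum_kI_k\eta_k^2\le1/\ell$.

Let $D_k$ be either $I_k\eta_k\langle\bar{\boldsymbol G}_k,\boldsymbol N_k\rangle$ or one fixed entry of $I_k\eta_k\boldsymbol N_k$. Each of these $mn+1$ sequences is a martingale difference sequence with $|D_k|\le C_0I_k\eta_k$ for a constant $C_0$. By Hoeffding's lemma,

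$$\exp\Big(\pm\ell\sum_{k\le K}D_k-\tfrac12\ell^2C_0^2\sum_{k\le K}I_k\eta_k^2\Big)$$

is a supermartingale in $K$. Ville's maximal inequality and a union bound show that, with probability at least $1-\delta$, all these sequences satisfy

$$\sup_K\Big|\sum_{k\le K}D_k\Big|\le\frac{C_0^2}2+\frac1\ell\log\frac{2(mn+1)}\delta\le C.$$

On this event, let $K$ be stable. Summing the updates gives $\|\boldsymbol X_k\|_F\le CY_k$ for $k\le K+1$. Summing the descent lemma gives

$$P_{\min}\sum_{k\le K}\eta_k\|\bar{\boldsymbol G}_k\|_F^2\le\Delta+C+C\sum_{k\le K}\frac{\eta_k\|\bar{\boldsymbol G}_k\|_F}{\sqrt k}+C\sum_{k\le K}\eta_k^2.$$

By Young's inequality, the third term on the right is at most half the left side plus $C\sum_{k\le K}\eta_k/k$. By Cauchy–Schwarz and stability, $\sum_{k\le K}\eta_k/k\le2$. Since $E_k\le2\eta_k\|\bar{\boldsymbol G}_k\|_F^2+2\eta_k/k$, the first claim follows. $\square$

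## A.3 PROOF OF THE UPPER BOUNDS IN THEOREMS 5.1, 6.1 AND 6.2

We work on the event of Lemma A.2. Let $K$ be stable. For $j\le K$, (5) gives

$$\sqrt{Y_{j+1}}-\sqrt{Y_j}\le\frac{\sqrt{\eta_jE_j}}{2\sqrt{Y_j}}\le C\sqrt{\rho_jE_j}.$$

Summing, and then using Cauchy–Schwarz, we obtain for $k\le K+1$

$$\eta_k\le C\rho_k\Big[1+\Big(\sum_{j<k}\sqrt{\rho_jE_j}\Big)^2\Big]\le C\rho_k(1+t_k). \tag{6}$$

Also, $\eta_k\ge\epsilon_2\rho_k$ and $M_T\le G^2$. Hence

$$T\text{ stable}\quad\Longrightarrow\quad M_T\le\frac{C}{1+t_{T+1}}. \tag{7}$$

**Parts (c).** Let $\rho_k\le\rho_0k^{1/q-1}$ with $\rho_0\le1$. If $q=2$, then (6) gives $\eta_{K+1}\le C\rho_0$, which is at most $\bar\eta$ when $\rho_0\le\rho_*$ and $\rho_*$ is small.

If $q=4$, put $Q_k=\sum_{j<k}j^{-3/8}\sqrt{E_j}$ and $E=\sum_{j\le K}E_j$. For $k\le K+1$, two applications of Cauchy–Schwarz give

$$Q_k^2\le4k^{1/4}E,\qquad Q_k^2\le8k^{1/8}\sum_{j<k}j^{1/8}E_j.$$

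Multiplying these and exchanging the order of summation,

$$\sum_{k\le K+1}k^{-3/2}Q_k^4\le32E\sum_{j\le K}j^{1/8}E_j\sum_{k>j}k^{-9/8}\le256E^2.$$

So (6) yields $\sum_{k\le K+1}\eta_k^2\le C(\rho_0^2+\rho_0^4)$. This is at most $1/\ell$ when $\rho_0\le\rho_*\ell^{-1/2}$ and $\rho_*$ is small.

In both cases $K+1$ is stable. By induction all indices are stable, and (7) applies.

**Parts (a).** Fix $T$ and let $\varepsilon=\sqrt{M_T}\le G$. We may assume $\varepsilon>0$. For stable $K<T$, (5) and $a_k\ge\varepsilon$ give

$$\sum_{k\le K}\eta_k\le\frac C{\varepsilon^2},\qquad Y_{K+1}\le\frac C\varepsilon. \tag{8}$$

If $\rho_k\equiv\rho$, it follows that

$$\max_{k\le K+1}\eta_k\le\frac{C\rho}\varepsilon,\qquad \sum_{k\le K+1}\eta_k^2\le\frac{C\rho}{\varepsilon^3}+\frac{C\rho^2}{\varepsilon^2}\le\frac{C\rho}{\varepsilon^3}.$$

Thus $K+1$ is stable unless $\varepsilon\le C\rho$ (for $q=2$) or $\varepsilon^3\le C\ell\rho$ (for $q=4$). Either this bound on $\varepsilon$ holds, or $T$ is stable by induction and (7) applies.

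**Theorem 6.1.** Let $\varepsilon$ and $K<T$ be as in parts (a). Now (6) gives $\eta_k\le C(\rho_0k^{-1/2}+\rho_0^2)$ for $k\le K+1$. Since $k^{-1/2}\le a_k$, (8) gives

$$\sum_{k\le K+1}\eta_k^2\le C\Big(\frac{\rho_0}\varepsilon+\frac{\rho_0^2}{\varepsilon^2}+\rho_0^2\Big).$$

Because $\rho_0^2\le G\rho_0/\varepsilon$, this is at most $1/\ell$ unless $\varepsilon\le C\ell\rho_0$. We conclude as before. $\square$

**Remark A.1.** The first inequality in (5) holds for any positive $\eta_k$ determined by the past. If the scale factor is deleted or capped, then $\eta_k\asymp\rho_k$. All indices are then stable for $\rho_k\equiv c$ when $q=2$, and for $\rho_k=c/(\sqrt{\ell k}\log(k+1))$ when $q=4$. This gives the first column of the table.

# B PROOF DETAIL FOR THE LOWER BOUNDS

All the lower bounds follow from one statement. Put $\varepsilon_0=10^{-5}$.

**Proposition B.1.** *There are constants $\omega,\kappa\in(0,1]$ with the following property. Assume (2). Let $q\in\{2,4\}$, $\varepsilon\in(0,\varepsilon_0]$, $\Lambda\ge1$ and $T\in\mathbb N\cup\{\infty\}$. Suppose that a finite index $k_0\le T$ satisfies*

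$$t_{k_0}\le\varepsilon^{-2},\qquad \varepsilon^q(k-k_0)\le\Lambda\exp\big(\kappa\varepsilon(t_k-t_{k_0})\big)\quad\text{for }k_0\le k\le T. \tag{9}$$

*Then there is an instance, with $\Delta$ replaced by $\Lambda^2\Delta$, on which every sample path has $\|\nabla f(\boldsymbol X_k)\|_F\ge\omega\varepsilon$ for all $k\le T$. If $q=2$, the instance is full-batch. If $T=\infty$, then $f(\boldsymbol X_k)\to\infty$.*

Below, $C_*\ge1$ denotes an *absolute* constant, enlarged finitely many times. In particular, it does not depend on $\omega$, $\varepsilon$ or the step-sizes.

## B.1 PRELIMINARY

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4).

> Let finitely many distinct points $z_k\in\mathbb R^N$ carry values $\phi_k$ and vectors $b_k$. Suppose that, for all $j,k$,
> $$|\phi_k|,\ \|b_k\|\le B,\qquad\|b_j-b_k\|\le B\|z_j-z_k\|,\qquad|\phi_j-\phi_k-\langle b_k,z_j-z_k\rangle|\le B\|z_j-z_k\|^2.$$
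> Then some $\phi\in C^1(\mathbb R^N)$ has $\phi(z_k)=\phi_k$ and $\nabla\phi(z_k)=b_k$. Moreover $|\phi|$, $\|\nabla\phi\|$ and the Lipschitz constant of $\nabla\phi$ are at most $C_NB$, where $C_N$ depends only on $N$.

We work with vectors $v=(z,x,y)\in\mathbb C^4\times\mathbb R\times\mathbb R^2\cong\mathbb R^{11}$. Define a linear isometry $J_0:\mathbb R^{11}\to\mathbb R^{n\times m}$ by

$$(J_0v)_{ij}=v_{1+((i+j)\bmod 11)}/\sqrt{11}\quad\text{for }i,j\le11,$$

with all other entries zero. Let $J=J_0O$, where the orthogonal matrix $O$ is chosen so that $J^*\boldsymbol X_1$ has zero $y$-component.

**Lemma B.1.** *Let $\omega>0$, and let $v_1=(z_1,x_1,0)$ have norm at most $3$. Feed Algorithm 1 the matrices $\boldsymbol G_k=\omega J\hat g_k$, for arbitrary $\hat g_k\in\mathbb R^{11}$. Then*

$$\boldsymbol X_k=\boldsymbol X_1+J(v_k-v_1),\qquad v_{k+1}=v_k-\tau_k\hat g_k,$$

*where the scalar $\tau_k>0$ is a continuous function of $z_k-z_1$, $x_k-x_1$, $\|y_k\|$ and $\|\hat g_1\|,\dots,\|\hat g_k\|$. If $\omega\|\hat g_j\|\le G$ for $j\le k$, then*

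$$c_1\omega\rho_k(1+\|v_k\|)\le\tau_k\le C_1\omega\rho_k(1+\|v_k\|), \tag{10}$$

*with constants $c_1,C_1$ independent of $\omega$.*

*Proof.* Each of the first eleven rows and columns of $\boldsymbol G_j\odot\boldsymbol G_j$ sums to $\omega^2\|\hat g_j\|^2/11$. So $\boldsymbol W_k$ is constant on the leading $11\times11$ block, which supports $\boldsymbol G_k$. Hence $\boldsymbol P_k$ is constant there too, and its value $(\boldsymbol P_k)_{11}$ is a continuous function of the norms $\|\hat g_j\|$.

Put $\tau_k=\omega\eta_k(\boldsymbol P_k)_{11}$. By the choice of $O$, $\|\boldsymbol X_k\|_F$ depends on $y_k$ only through $\|y_k\|$. Finally, $\max\{\epsilon_2,\mathrm{RMS}(\boldsymbol X_k)\}$ is within constant factors of $1+\|v_k\|$, so (10) follows from Lemma A.1. $\square$

## B.2 TECHNICAL LEMMAS

**The coil.** Define $w=(w_0,w_1,w_2):\mathbb R\to\mathbb C^3$ by

$$w_l(a)=\sum_{j\ge0,\ j\equiv l\ (\mathrm{mod}\ 3)}2^{-j}e^{\mathrm i4^ja}.$$

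**Lemma B.2.** *We have $\|w\|\le2$. If $D=|a-a'|\le1$, then $\frac16\sqrt D\le\|w(a)-w(a')\|\le5\sqrt D$.*

*Proof.* The first claim is immediate. For $D>0$, choose $j\ge0$ with $u=4^jD\in(1/2,2]$. Term $j'$ of the series changes by at most $\min\{2^{j'}D,2^{1-j'}\}$. These bounds sum to at most $2(\sqrt u+1/\sqrt u)\sqrt D\le5\sqrt D$.

Term $j$ changes by exactly

$$2\sin(u/2)\sqrt{D/u}\ge\sqrt u\,(1-u^2/24)\sqrt D\ge0.69\sqrt D.$$

The other terms of the same coordinate change by at most $\frac17(\sqrt u+2/\sqrt u)\sqrt D\le0.51\sqrt D$ in total. $\square$

Let $\gamma$ be the piecewise linear curve with $\gamma(j)=w(\varepsilon^2j)$ at the integers. By Lemma B.2, it is $5\varepsilon$-Lipschitz and $\|\gamma(\sigma)-w(\varepsilon^2\sigma)\|\le5\varepsilon$. Given steps $\tau_k$, put $\sigma_k=\sum_{j<k}\tau_j$. Define $z_k=(\zeta_k,\chi_k)\in\mathbb C\times\mathbb C^3$ by

$$z_1=(0,\gamma(0)),\qquad b_k=\big(-\varepsilon e^{\mathrm i\varepsilon\sigma_k},\ \chi_k-\gamma(\sigma_k)\big),\qquad z_{k+1}=z_k-\tau_kb_k. \tag{11}$$

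**Lemma B.3.** *Suppose $\tau_k\in(0,1]$ for $k<K$, and $\sigma_K\le\varepsilon^{-2}$. Then $\|z_k\|\le5$ and $\varepsilon\le\|b_k\|\le6\varepsilon$ for $k\le K$. Moreover, some $\phi:\mathbb C^4\to\mathbb R$ has $\nabla\phi(z_k)=b_k$ for $k\le K$, with $|\phi|$, $\|\nabla\phi\|$ and the Lipschitz constant of $\nabla\phi$ at most $C_*$.*

*Proof.* The lag $\xi_k=\chi_k-\gamma(\sigma_k)$ satisfies

$$\xi_{k+1}=(1-\tau_k)\xi_k-\big(\gamma(\sigma_{k+1})-\gamma(\sigma_k)\big).$$

By induction, $\|\xi_k\|\le5\varepsilon$ and $\|\xi_{k+1}-\xi_k\|\le10\varepsilon\tau_k$. The number $\zeta_k$ is a Riemann sum for $\int_0^{\sigma_k}\varepsilon e^{\mathrm i\varepsilon\sigma}d\sigma$, with error at most $\varepsilon^2\sum_{j<k}\tau_j^2/2\le1/2$. So $|\zeta_k|\le5/2$, and the bounds on $z_k$ and $b_k$ follow.

Fix $j\ne k$ and let $D=|\sigma_j-\sigma_k|$. The estimates above give

$$\|b_j-b_k\|\le12\varepsilon\min\{1,D\}.$$

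If $D\le1/\varepsilon$, all increments of $\zeta$ between the two indices are within angle $1$ of the first one. Hence $|\zeta_j-\zeta_k|\ge\varepsilon D\cos1$. If $D>1/\varepsilon$, Lemma B.2 gives $\|\chi_j-\chi_k\|\ge\varepsilon\sqrt D/6-20\varepsilon\ge\varepsilon\sqrt D/12$. In both cases,

$$\|z_j-z_k\|\ge\frac\varepsilon{12}\min\{D,\sqrt D\}.$$

Set $\phi_k=-\sum_{l<k}\tau_l\|b_l\|^2$, so that $|\phi_k|\le36$. With $l$ running from $\min\{j,k\}$ to $\max\{j,k\}-1$,

$$|\phi_j-\phi_k-\langle b_k,z_j-z_k\rangle|=\Big|\sum_l\tau_l\langle b_l-b_k,b_l\rangle\Big|\le72\varepsilon^2\min\{D,D^2\}.$$

Whitney's theorem now applies with $B=72\cdot144$. $\square$

**The engine.** Define $H$ and $h$ on $[0,\infty)$ by $H(0)=h(0)=0$ and

$$H'(r)=6\min\{r,1\},\qquad h'(r)=\min\{r,1,(7-r)_+\}.$$

Then $0\le h\le6$, and $h(r)=r-1/2$ on $[1,6]$. Let $V(s,r)=H(r)+2h(r)\cos s$. We have

$$4\min\{r,1\}\le\partial_rV(s,r)\le8\min\{r,1\}. \tag{12}$$

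In particular $V\ge0$. The function $(s,u)\mapsto V(s,\|u\|)$ on $\mathbb R\times\mathbb R^2$ has a bounded, Lipschitz gradient.

The noise will steer the radius toward $\bar r(s)=4+2\sin s$. Let $\bar\nu=0$ if $q=2$ and $\bar\nu=1/\varepsilon$ if $q=4$. For a state $(s,r)$ with error $e=r-\bar r(s)$, and a step $\tau>0$, define

$$r^\circ=|r-\tau\,\partial_rV(s,r)|,\qquad r^\star=\bar r(s+\tau)+\operatorname{sgn}(e)(|e|-2\tau)_+,$$

$$N(s,r,\tau)=\min\Big\{\bar\nu,\ \tau^{-1}\sqrt{\big((r^\star)^2-(r^\circ)^2\big)_+}\Big\}.$$

Here $r^\circ$ is the next radius without noise, $r^\star$ is the desired radius, and $N$ is the noise level. The function $N$ is continuous in $\tau$.

**Lemma B.4.** *Let $s_{k_1}\ge0$ and $r_{k_1}=0$. For $k_1\le k<T$ and arbitrary $\tau_k>0$, let*

$$s_{k+1}=s_k+\tau_k,\qquad r_{k+1}=\sqrt{\big(r_k-\tau_k\partial_rV(s_k,r_k)\big)^2+\tau_k^2N(s_k,r_k,\tau_k)^2}. \tag{13}$$

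*If $T=\infty$, assume $s_k\to\infty$. Then some $\psi:[0,\infty)\to\mathbb R$, with $\psi(0)=0$ and $\psi'(0)=-1$, has the following properties.*

1. *$\psi'$ is bounded by $C_*$ and is $C_*$-Lipschitz.*
2. *$\psi'(s_k)+\partial_sV(s_k,r_k)=-1$ for $k_1\le k\le T$.*
3. *$\psi(s_k)\ge s_k-C_*-C_*\varepsilon^{q-2}(k-k_1)$ for $k_1\le k\le T$.*
4. *$\inf\psi\ge\min\{0,\inf_k\psi(s_k)\}-26$.*

*Proof.* **Tracking the radius.** Let $e_k=r_k-\bar r(s_k)$, and consider step $k$. Since $\bar r$ is $2$-Lipschitz and at least $2$,

$$|r^\star-r_k|\le4\tau_k,\qquad r^\star\ge\min\{r_k,2\}.$$

By (12), $|r^\circ-r_k|\le8\tau_k$. The radius $r_{k+1}$ lies between $r^\circ$ and $r^\star$. Hence

$$|e_{k+1}-e_k|\le10\tau_k. \tag{14}$$

Put $\theta=192\varepsilon^{q-2}$, and call the step *good* if $\theta\le\tau_k\le1/8$. Good steps exist only when $q=4$.

For a good step, $r^\circ\le r^\star$. Indeed, (12) gives $r^\circ\le r_k-4\tau_k$ if $r_k\ge1$, and $r^\circ\le r_k$ if $r_k<1$. There are now two cases.

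- If $e_k\le2$, then $r^\star\le8$. So $(r^\star)^2-(r^\circ)^2\le192\tau_k\le\tau_k^2\bar\nu^2$, and $r_{k+1}=r^\star$.
- If $e_k>2$, then (14) and $r_{k+1}\le r^\star$ give $0<e_{k+1}\le e_k-2\tau_k$.

In both cases, $|e_{k+1}|\le(|e_k|-2\tau_k)_+\le|e_k|-\tau_k\min\{1,|e_k|\}$.

Let $\mu_k=\min\{\tau_k,\tau_k^2\}$. A step that is not good has $\tau_k\le\theta+8\mu_k$. Together with (14), this shows that every step satisfies

$$\tau_k\min\{1,|e_k|\}\le|e_k|-|e_{k+1}|+11(\theta+8\mu_k). \tag{15}$$

**Integrating the error.** Let $e(\cdot)$ interpolate the values $e_k$ linearly at the points $s_k$, and be constant outside their range. It is $10$-Lipschitz by (14), so

$$\int_{s_k}^{s_{k+1}}\min\{1,|e|\}\le\tau_k\min\{1,|e_k|\}+10\mu_k.$$

Let $\mathcal S$ consist of $0$ and the points $s_k$, and put $D(s)=\min\{1,\operatorname{dist}(s,\mathcal S)\}$. The integral of $D$ over a gap of $\mathcal S$ of length $\tau$ is at least $\min\{\tau,\tau^2\}/4$. In particular, $s_{k_1}\le1+4\int_0^{s_{k_1}}D$. Summing (15) and using $|e_{k_1}|\le6$, we obtain

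$$\int_0^{s_k}\min\{1,|e|\}\le7+11\theta(k-k_1)+392\int_0^{s_k}D. \tag{16}$$

**Defining $\psi$.** Set $\psi(0)=0$ and

$$\psi'(s)=-1+2h\big(|\bar r(s)+e(s)|\big)\sin s+5000\,D(s).$$

Then $\psi'(0)=-1$, and properties 1 and 2 hold by construction. Since $h$ is $1$-Lipschitz with values in $[0,6]$, and $h(\bar r(s))=7/2+2\sin s$,

$$\psi'(s)\ge-1+7\sin s+4\sin^2s-12\min\{1,|e(s)|\}+5000\,D(s).$$

The first three terms integrate over $[0,s]$ to $s+7(1-\cos s)-\sin2s\ge s-1$. As $12\cdot392<5000$, (16) gives $\psi(s_k)\ge s_k-85-132\theta(k-k_1)$. This is property 3.

Finally, $\psi'\ge-13$ everywhere, and $\psi'>0$ wherever $D=1$. So $\psi$ drops by at most $26$ within any gap of $\mathcal S$, including the unbounded gap when $T<\infty$. This is property 4. $\square$

If there are no points $s_k$, we use the same formula with $e=0$ and $\mathcal S=\{0\}$. Properties 1 and 4 still hold.

## B.3 PROOF OF PROPOSITION B.1

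Choose $\omega\le1$ with $\omega C_*\le\min\{L,\Delta,G\}$ and $7C_1\omega\le1$, where $C_*$ has its final value. Put $\kappa=\min\{1,c_1\omega\}/12$. Define the $1$-Lipschitz slope

$$\lambda(x)=\begin{cases}\sqrt\varepsilon\,x_+,&x\le1,\\ \sqrt{\varepsilon/x},&1\le x\le1/\varepsilon,\\ \varepsilon,&x\ge1/\varepsilon.\end{cases}$$

We first prescribe the vectors $\hat g_k$ of Lemma B.1, and then construct an instance that produces them. In all three stages below, $x_{k+1}=x_k+\tau_k\lambda(x_k)$.

**Stage 1: the coil.** For $k<k_0$, use $\hat g_k=(b_k,-\lambda(x_k),0)$, with $z_1$ and $b_k$ as in (11). The resulting $x_{k_0}$ is a continuous function of $x_1\in[0,1]$. It equals $0$ at $x_1=0$ and is at least $1$ at $x_1=1$. Choose $x_1$ so that $x_{k_0}=1$. Then $x_k\in[0,1]$ for $k\le k_0$.

We claim that $\tau_k\le\rho_k$ for $k<k_0$. If this holds before step $k$, then $\sigma_k\le t_k\le\varepsilon^{-2}$. Lemma B.3 gives $\|v_k\|\le6$ and $\|\hat g_j\|\le1$ for $j\le k$. So (10) gives $\tau_k\le7C_1\omega\rho_k\le\rho_k$, proving the claim. Lemma B.3 with $K=k_0$ now supplies a function $\phi$.

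**Stage 2: leaving the origin.** For $k\ge k_0$, as long as $x_k<1/\varepsilon$, use $\hat g_k=(\nabla\phi(z_k),-\lambda(x_k),0)$.

**Stage 3: the engine.** Let $k_1\le T$ be the first index with $x_{k_1}\ge1/\varepsilon$, if there is one. For $k\ge k_1$, put

$$s_k=\frac{x_k-1/\varepsilon}{\varepsilon},\qquad r_k=\frac{\|y_k\|}{\varepsilon}.$$

Write $\hat y=y/\|y\|$, with $\hat y=(1,0)$ at $y=0$, and let $\hat y^\perp$ be its rotation by a right angle. With independent uniform signs $Z_k$, use

$$\hat g_k=\Big(\nabla\phi(z_k),\ -\varepsilon,\ \varepsilon\,\partial_rV(s_k,r_k)\,\hat y_k+\varepsilon\nu_kZ_k\,\hat y_k^\perp\Big).$$

The step $\tau_k$ depends continuously on $\nu_k$. Choose $\nu_k$ to be a fixed point of the continuous map $\nu\mapsto N(s_k,r_k,\tau_k(\nu))$ from $[0,\bar\nu]$ to itself. Then (13) holds.

Neither $\|\hat g_k\|$ nor $\|y_{k+1}\|$ depends on $Z_k$ or on the direction of $y_k$. By Lemma B.1 and induction, $z_k,x_k,r_k,\nu_k,\tau_k$ are therefore deterministic. In every stage $\|\hat g_k\|\le C_*$, so (10) holds throughout.

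**Growth of the weights.** For $k\ge k_0$, let $\alpha_k=\sqrt{\varepsilon x_k}$, so that $\lambda(x_k)=\varepsilon\max\{1,1/\alpha_k\}\le1$. By (10),

$$x_{k+1}\ge x_k\big(1+12\kappa\rho_k\lambda(x_k)\big).$$

Since $\sqrt{1+a}\ge1+a/3$ on $[0,1]$,

$$\alpha_{k+1}\ge\alpha_k+4\kappa\varepsilon\rho_k\max\{\alpha_k,1\}\ge\alpha_k+2\kappa\varepsilon\rho_k(1+\alpha_k).$$

Since $1+2a\ge e^a$ on $[0,1]$, we conclude that

$$1+\alpha_k\ge\exp\big(\kappa\varepsilon(t_k-t_{k_0})\big). \tag{17}$$

If $T=\infty$, then (9) and (17) force $s_k\to\infty$. Lemma B.4 therefore supplies a function $\psi$.

**The instance.** With $s=(x-1/\varepsilon)/\varepsilon$, define

$$F(z,x,y)=\phi(z)-\int_0^{\min\{x,1/\varepsilon\}}\lambda+\varepsilon^2\Big[\psi(s_+)+V\big(s_+,\|y\|/\varepsilon\big)\Big].$$

At $x=1/\varepsilon$, both one-sided derivatives in $x$ equal $-\varepsilon$, because $\psi'(0)=-1$ and $\partial_sV(0,r)=0$. So $F$ is continuously differentiable. Its gradient is bounded by $C_*$ and is $C_*$-Lipschitz on each side of this hyperplane, and hence everywhere.

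Let $\nu(x)=\nu_k$ if $x=x_k$ for an index $k$ of Stage 3, and $\nu(x)=0$ otherwise. This is well defined because these $x_k$ are deterministic and distinct. The oracle

$$\hat g(v,Z)=\nabla F(v)+\varepsilon\nu(x)Z\,(0,0,\hat y^\perp)$$

is unbiased and bounded by $C_*$. It has no noise when $q=2$. By Lemma B.3 and property 2 of Lemma B.4, it returns exactly the prescribed vector $\hat g_k$ at $v_k$.

Moreover, $\|\nabla F(v_k)\|\ge\varepsilon$ for all $k\le T$. In Stage 1 this follows from $\|b_k\|\ge\varepsilon$, and afterwards from $\lambda(x_k)\ge\varepsilon$.

**The initial gap.** In Stage 3, $\varepsilon^2s_k=\alpha_k^2-1$. Property 3 of Lemma B.4, together with (9) and (17), gives

$$\varepsilon^2\psi(s_k)\ge\alpha_k^2-C_*-C_*\varepsilon^q(k-k_0)\ge\alpha_k^2-C_*-C_*\Lambda(1+\alpha_k).$$

The right side is at least $-C_*\Lambda^2$, after enlarging $C_*$, and it tends to infinity if $T=\infty$. We also have $|\phi|\le C_*$, $\int_0^{1/\varepsilon}\lambda\le2$, $V\ge0$ and $F(v_1)\le\phi(z_1)$. By property 4, $F(v_1)-\inf F\le C_*\Lambda^2$.

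Finally, put

$$v(\boldsymbol X)=v_1+J^*(\boldsymbol X-\boldsymbol X_1),\qquad f(\boldsymbol X)=\omega F(v(\boldsymbol X)),\qquad g(\boldsymbol X,Z)=\omega J\hat g(v(\boldsymbol X),Z).$$

By the choice of $\omega$, (A1)–(A4) hold with initial gap at most $\Lambda^2\Delta$. By Lemma B.1, Algorithm 1 follows the prescribed trajectory. $\square$

## B.4 PROOF OF THE LOWER BOUNDS IN SECTIONS 5–7

We apply Proposition B.1, with $\Lambda=1$ except in the last paragraph.

**Parts (b) of Theorems 5.1 and 6.2.** Taking $k_0=T$ and $\varepsilon=\varepsilon_0/\sqrt{1+t_T}$ gives $M_T\ge c/(1+t_T)$.

For the other term, let $\varepsilon=\varepsilon_0(\kappa/T)^{1/(q+1)}$, and let $k_0$ minimize $\kappa t_k-\varepsilon^{q-1}k$ over $k\in[T]$. Comparison with $k=1$ gives

$$\kappa t_{k_0}\le\varepsilon^{q-1}T\le\kappa\varepsilon^{-2}.$$

Comparison with $k\ge k_0$ gives $\varepsilon^q(k-k_0)\le\kappa\varepsilon(t_k-t_{k_0})$. Since $a\le e^a$, (9) holds, and $M_T\ge cT^{-2/(q+1)}$.

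**Parts (d) of Theorems 5.1 and 6.2.** Take $A=4/\kappa$, $k_0=1$, $T=\infty$ and $\varepsilon=\varepsilon_0K^{-1/q}$. For $k<K$, we have $\varepsilon^qk\le1$. For $k\ge K$,

$$\exp(\kappa\varepsilon t_k)\ge\exp(q\varepsilon k^{1/q})\ge\varepsilon^qk.$$

So (9) holds, and $M_T\ge cK^{-2/q}$ for all $T$.

**Theorem 6.1.** For $k\ge2$, we have $\rho_0\sqrt k/2\le t_k\le2\rho_0\sqrt k$. Part (d) with $q=4$ and $K=(2A/\rho_0)^4$ gives the floor $c\rho_0^2$, on an instance with $f(\boldsymbol X_k)\to\infty$. Part (b) gives the second term.

**Corollary 7.1.** For the upper bound, use the largest schedule allowed in part (c). For the lower bound, suppose first that $t_k\ge Ak^{1/q}$ for all large $k$. Then part (d) gives a positive floor. Otherwise $t_T<AT^{1/q}$ for infinitely many $T$, and part (b) applies at those $T$.

**Theorem 7.2.** If $t_k/\log k\to\infty$, then $\Lambda=\sup_kk\exp(-\kappa\varepsilon_0t_k)$ lies in $[1,\infty)$. Apply Proposition B.1 with this $\Lambda$ and with $q=2$, $\varepsilon=\varepsilon_0$, $k_0=1$ and $T=\infty$. Otherwise $t_T=\mathcal O(\log T)$ along a subsequence, and Theorem 5.1(b) applies. $\square$
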